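# Overcoming Link Faults in Diffusively-Coupled Networks with a Short Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-agent system that has lost some of its links can be reconfigured by a server that knows the faults and broadcasts one message. Sharf and Zelazo showed that $O(r\log n)$ bits suffice for $n$ agents and $r$ faults. We ask how many bits a given network needs. We consider output-strictly passive agents, passive controllers with single-valued steady-state maps, a generic reachable goal, and faults that leave the graph connected. Let $\omega_r$ be the largest number of such fault sets, any two of which jointly disconnect the graph. For fixed $r$ and every connected graph, we prove that the optimal length lies between $\log\omega_r-O(1)$ and $\log\omega_r+\log\log n+O(1)$. The $\log\log n$ term cannot be removed when $r\ge2$. We also show that the worst case over $k$-connected graphs is $\lfloor r/\lceil k/2\rceil\rfloor\log n+O(\log\log n)$ bits, and that exactly $r+1$ messages are needed on $(2r+2)$-edge-connected graphs. A case study is solved exactly.

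## I. Introduction

A network of agents can often reach its goal after several links have failed, provided that its controllers are changed. The change must be communicated, and every configuration that may be requested must be prepared in advance. It is therefore useful to know how few configurations suffice.

Sharf and Zelazo [1] studied link faults in networks of maximal equilibrium-independent passive (MEIP) systems [2]. In their adversarial game, at most $r$ of the $m$ edges are removed. A server identifies them and broadcasts an index into a table of protocols. Their table has one entry per fault set, so it has $\sum_{\ell\le r}\binom m\ell$ entries. Whether a shorter message would do is not considered there.

Ho, Médard and Koetter [3] measured the information needed for fault recovery in coded networks by the logarithm of the number of configurations. The closest combinatorial work is that of Bailey and Stevens [5], building on Itai and Rodeh [4]. For $r$ below the edge-connectivity, they consider families of spanning trees in which every set of $r$ edges is avoided by some tree. They construct such families for particular graphs and conjecture that $m$ trees always suffice. Bounded families for highly connected graphs follow from tree packing [6], [7]. Nešetřil, Ossona de Mendez and Zhu [8] study related edge colorings, in which every cycle, or dually every cut, receives many colors. To our knowledge, the size of the smallest family has not been characterized for general graphs, nor compared with what arbitrary controllers can achieve.

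We do both, for fixed $r$ and under the assumptions of Section III. These exclude integral action, degenerate goals and disconnecting faults. Say that two fault sets *conflict* if their union disconnects the graph, and let $\omega_r$ be the largest size of a pairwise conflicting family. Our main result is that the smallest table has size $M_r$ satisfying
$$
(3r+3)^{-r}\,\omega_r\le M_r\le c_r\,\omega_r\log n
$$
on every connected graph. The lower bound has to allow for protocols that survive different faults because the lost signals cancel. The upper bound says that conflicts between *pairs* of fault sets are essentially the only obstruction. This is special to cuts: no two edges of a complete graph form a cycle, yet covering its edges takes at least $n/2$ forests.

We then determine the worst case for each connectivity. When $r+1\le k\le 2r$, the worst $k$-connected graph needs $\log n+O_r(1)$ bits, so the factor $r$ in [1] disappears. For general $k$ the leading coefficient is $\lfloor r/\lceil k/2\rceil\rfloor$. The proof uses tree packings in the manner of Karger [9]. Odd $k$ behaves like $k+1$, an effect that Harris and Srinivasan [10] found for the number of small cuts.

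Section II gives background and Section III states the problem. Section IV reduces protocols to spanning trees. Section V derives the message lengths from a theorem on random spanning trees, which is proved in Section VI. Section VII contains the case study.

*Notations:* $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices, $m$ edges and incidence matrix $\mathcal E\in\mathbb R^{V\times E}$. Spanning trees are viewed as edge sets, and a tree *avoids* $F$ if it is disjoint from $F$. The cut $\partial X$ is the set of edges with exactly one end in $X\subseteq V$. We write $\mathbf 1_F$ for an indicator vector, $\circ$ for the entrywise product, and $\log$ for $\log_2$. The integer $r$ is positive, and $c_r$ denotes a constant that depends only on $r$ and may change between occurrences.

## II. MEIP Networks and Spanning Trees

### A. Steady-States of Diffusively-Coupled Networks

Each vertex $i$ carries a SISO agent with input $u_i$ and output $y_i$. Each edge $e$ carries a controller with input $\zeta_e$ and output $\mu_e$. The loop is closed by $\zeta=\mathcal E^\top y$ and $u=-\mathcal E\mu$. A *protocol* is a choice of all edge controllers.

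A system is (output-strictly) MEIP if it is (output-strictly) passive with respect to each of its steady-state input-output pairs, and these pairs form a maximal monotone relation. Let $\kappa_i$ take the steady-state output of agent $i$ to its input. Let $\gamma_e$ take the steady-state input of controller $e$ to its output. Adding a constant bias to $\mu_e$ preserves the MEIP property and shifts $\gamma_e$.

**Theorem 1** ([2], see [1, Theorem 2])**.** *Suppose the agents are output-strictly MEIP, the controllers are MEIP, and all $\kappa_i,\gamma_e$ are functions on $\mathbb R$. Then the output converges to a solution of $\kappa(\mathrm y)+\mathcal E\gamma(\mathcal E^\top\mathrm y)=0$.*

### B. Cuts and Independent Edge Sets

The cuts of $G$ form a subspace of $\mathbb F_2^E$. Let $Z$ be the quotient by this subspace, and let $z_e\in Z$ be the class of the edge $e$. For $F\subseteq E$, let $\langle F\rangle$ be the span of $(z_e)_{e\in F}$. We call $F$ *independent* if these vectors are linearly independent. This means that $F$ contains no nonempty cut, that is, $G-F$ is connected.

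The *bases* are therefore the complements of spanning trees. For a basis $B$, let $C_B(e)\subseteq B$ be the unique set with $z_e=\sum_{a\in C_B(e)}z_a$. If $e$ lies in the tree $E\setminus B$, then $C_B(e)$ consists of the non-tree edges whose tree paths contain $e$.

**Theorem 2** ([6], [7])**.** *A $2q$-edge-connected multigraph has $q$ edge-disjoint spanning trees.*

By doubling every edge, we see that a $k$-edge-connected multigraph has $k$ spanning trees that use each edge at most twice. The following consequence is due to Jaeger [11].

**Lemma 1.** *Let $A$ be independent. Suppose the vectors $z_e$, $e\in R$, are nonzero and distinct modulo $\langle A\rangle$. Then $R$ has a partition into three possibly empty sets $R_1,R_2,R_3$ such that each $A\cup R_i$ is independent.*

*Proof.* Delete $A$ and contract the edges outside $A\cup R$. The result is connected and has no cut of size one or two. It therefore has three spanning trees with no edge common to all three. Assign each edge of $R$ to a tree that omits it. ∎

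## III. Problem Formulation

Fix the graph, the agents and a goal $\mathrm y^\star\in\mathbb R^V$. An *attack* is a set $F$ of at most $r$ edges such that $G-F$ is connected. If $G$ is $(r+1)$-edge-connected, every set of at most $r$ edges is an attack.

As in [1, Section V-B], the planner prepares a table of protocols, and the adversary then removes an attack $F$. The server broadcasts one index, and the network runs the corresponding protocol on $G-F$. The index is the only information conveyed, and silence, if used, counts as an index. We let the server know $F$, since identifying it is treated in [1]. A table *wins* if, for every attack, some entry makes the output converge to $\mathrm y^\star$.

**Problem 1** (Shortest Broadcast)**.** *Find the least size $M_r$ of a winning table, and hence the least message length $\lceil\log M_r\rceil$.*

Our answer uses an analogue of the fooling sets of communication complexity.

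**Definition 1.** Two independent sets *conflict* if their union is not independent. The *conflict number* $\omega_r$ is the largest size of a family of pairwise conflicting attacks. We write $\tau_r$ for the least number of spanning trees such that every attack is avoided by one of them.

### A. Assumptions

The following assumptions are in force throughout.

**Assumption 1.** The agents are output-strictly MEIP, and all controllers in the table are MEIP. The maps $\kappa_i,\gamma_e$ are $C^1$ functions on $\mathbb R$, and $\kappa_i'>0$.

This is the standing assumption of [1], in the case of output-strict agents. It excludes integrators, whose steady-state relations are not functions. Our lower bounds do not apply to such controllers.

**Assumption 2.** The vector $b=-\kappa(\mathrm y^\star)$ satisfies $\sum_{i\in V}b_i=0$, and $\sum_{i\in X}b_i\ne0$ for every nonempty $X\subsetneq V$.

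The first condition is necessary for reaching $\mathrm y^\star$ at all. The second holds for almost every $b$ satisfying the first. It says that no proper group of agents can reach its part of the goal alone, which is why disconnecting faults are excluded.

## IV. From Protocols to Spanning Trees

We call a vector $f\in\mathbb R^E$ a *flow*, and say that $f$ *serves* $F$ if
$$
\mathcal E\big((\mathbf 1-\mathbf 1_F)\circ f\big)=b. \tag{1}
$$

**Proposition 1.**

i) *A protocol drives the network on $G-F$ to $\mathrm y^\star$ if and only if its flow $f=\gamma(\mathcal E^\top\mathrm y^\star)$ serves $F$. Every flow arises from some protocol.*

ii) *There is a flow $f$ with $\mathcal Ef=b$ that vanishes on $U\subseteq E$ if and only if $G-U$ is connected.*

*Proof.* The left side of the equation in Theorem 1 is strictly monotone in $\mathrm y$, so the solution is unique. On $G-F$, the vector $\mathrm y^\star$ solves it exactly when (1) holds. Adding biases to any fixed controllers realizes any flow. This proves i).

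If $G-U$ has a component $X\ne V$, summing $\mathcal Ef=b$ over $X$ contradicts Assumption 2. Otherwise $G-U$ contains a spanning tree, whose columns in $\mathcal E$ span all vectors of sum zero. ∎

In particular, each spanning tree $T$ supports a flow $f^T$ that serves every attack avoided by $T$. Hence $M_r\le\tau_r$. Random trees control both quantities in Definition 1.

**Lemma 2.** *If a random spanning tree avoids each attack with probability at least $p>0$, then $\omega_r\le1/p$ and $\tau_r\le(3r/p)\log n$.*

*Proof.* A spanning tree avoids at most one member of a pairwise conflicting family, which gives the first bound. There are at most $(m+1)^r<n^{2r}$ attacks. With $\lceil(2r/p)\ln n\rceil$ independent samples, each attack meets all sampled trees with probability at most $n^{-2r}$. A union bound gives the second claim. ∎

A general protocol may serve an attack on which its flow is nonzero. The next theorem shows that little is gained in this way.

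**Theorem 3.** *We have $\omega_r\le(3r+3)^rM_r$ and $\tau_r\le3r(3r+3)^rM_r\log n$.*

The proof rests on the following lemma, whose sampling step is in the spirit of Füredi's delta-system method [17].

**Lemma 3.** *For every flow $f$, there is a random spanning tree that avoids each attack served by $f$ with probability at least $(3r+3)^{-r}$.*

*Proof.* Let $\mathcal F$ be the family of attacks served by $f$, which we may assume nonempty. Let $\Lambda\subseteq\mathbb R^E$ be the affine hull of their indicator vectors. By (1),
$$
\mathcal E\big((\mathbf 1-x)\circ f\big)=b\qquad\text{for all }x\in\Lambda. \tag{2}
$$
For $F\in\mathcal F$, the affine space $\mathbf 1_F\circ\Lambda$ contains $\mathbf 1_F$ and has dimension at most $r$. Choose $F_1,\dots,F_s\in\mathcal F$, with $s\le r$, such that it is the affine hull of $\mathbf 1_F,\mathbf 1_{F\cap F_1},\dots,\mathbf 1_{F\cap F_s}$. Put $R(F)=\bigcup_iF_i\setminus F$, so that $|R(F)|\le r^2$.

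Let $X$ contain each edge independently with probability $1/(r+1)$. Call $F$ *selected* if $F\subseteq X$ and $R(F)\cap X=\emptyset$. This has probability at least
$$
(r+1)^{-r}\Big(1-\frac1{r+1}\Big)^{r^2}\ge(3r+3)^{-r}.
$$
It suffices to prove that the union of the selected sets is independent, since a spanning tree then avoids them all. This is clear if no set is selected.

Put $\Lambda_X=\mathbf 1_X\circ\Lambda$. If $F$ is selected, then $X\cap F=F$ and $X\cap F_i=F\cap F_i$. Hence
$$
\mathbf 1_F\in\Lambda_X,\qquad\mathbf 1_F\circ\Lambda_X=\mathbf 1_F\circ\Lambda\subseteq\Lambda_X.
$$
So whenever $\mathbf 1_U\in\Lambda_X$, the affine combination $\mathbf 1_{U\cup F}=\mathbf 1_U+\mathbf 1_F-\mathbf 1_F\circ\mathbf 1_U$ also lies in $\Lambda_X$.

By induction, the union $U$ of all selected sets satisfies $\mathbf 1_U\in\Lambda_X$. Thus some $x\in\Lambda$ equals $1$ on $U$. The flow $(\mathbf 1-x)\circ f$ vanishes on $U$, so (2) and Proposition 1 show that $G-U$ is connected. ∎

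*Proof of Theorem 3.* Choose an entry of an optimal table uniformly, and apply Lemma 3 to its flow. Each attack is avoided with probability at least $(3r+3)^{-r}/M_r$. Now apply Lemma 2. ∎

## V. Designing the Broadcast

By Lemma 2, no random spanning tree avoids every attack with probability greater than $1/\omega_r$. The central step is that this bound is attained up to a constant. We state it now and prove it in Section VI.

**Theorem 4.** *For every $r$ there is $\pi_r>0$ such that every connected graph has a random spanning tree avoiding each attack with probability at least $\pi_r/\omega_r$.*

### A. Arbitrary Graphs

Theorem 4 leads to a strategy in which the message changes only the biases of the controllers.

**Algorithm 1** (Planner Strategy with a Short Broadcast)

1. Fix any controllers satisfying Assumption 1, with steady-state map $\gamma$.
2. Draw $\lceil(2r\omega_r/\pi_r)\ln n\rceil$ independent trees $T_j$ from Theorem 4. Repeat the draw until every attack is avoided by one of them.
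3. Let entry $j$ consist of the fixed controllers with bias $f^{T_j}-\gamma(\mathcal E^\top\mathrm y^\star)$.
4. Once the attack $F$ is known, broadcast an index $j$ with $T_j\cap F=\emptyset$.

**Theorem 5** (Shortest Broadcast)**.** *Under Assumptions 1 and 2, every connected graph satisfies*
$$
(3r+3)^{-r}\omega_r\le M_r\le\tau_r\le c_r\,\omega_r\log n.
$$
*In particular, the message of Algorithm 1 is within $\log\log n+O_r(1)$ bits of the shortest possible.*

*Proof.* The lower bound is in Theorem 3. By Theorem 4 and the proof of Lemma 2, step 2 ends almost surely, and the table has at most $(3r/\pi_r)\omega_r\log n$ entries. It wins by Proposition 1. ∎

**Example 1.** The factor $\log n$ is necessary for every $r\ge2$. Take $L$ triangles $ov_iw_i$ sharing only the vertex $o$, so that $n=2L+1$. Omitting an independent uniform edge from each triangle gives $\omega_r\le3^r$, by Lemma 2.

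Orient each edge $w_io$ so that its incidence at $w_i$ is $+1$. Given a winning table, let $A_i$ be the set of entries whose flow on $w_io$ equals $b_{w_i}$. For $i\ne j$, an entry serving $\{v_iw_i,ov_j\}$ has flow $b_{w_i}$ on $w_io$ and flow $b_{w_j}+b_{v_j}\ne b_{w_j}$ on $w_jo$. It lies in $A_i\setminus A_j$. The sets $A_i$ are therefore distinct, and $M_r\ge\log L$.

### B. Graphs of Given Connectivity

We begin with graphs that the adversary cannot disconnect. The first two upper bounds below are standard consequences of tree packing.

**Theorem 6.** *Let Assumptions 1 and 2 hold, and let $G$ be $k$-edge-connected with $k>r$. Then $M_r\ge r+1$, and*
$$
M_r\le\tau_r\le
\begin{cases}
r+1&\text{if }k\ge2r+2,\\
2r+1&\text{if }k=2r+1,\\
r(r+1)n&\text{if }r+1\le k\le2r.
\end{cases}
$$

*Proof.* The lower bound follows the polynomial argument of Alon and Füredi [16]. Suppose that flows $f^1,\dots,f^M$, with $M\le r$, serve all attacks. Fix a vertex $v$ and put
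$$
P(x)=\prod_{j=1}^M\Big(\big[\mathcal E((\mathbf 1-x)\circ f^j)\big]_v-b_v\Big).
$$
On $\{0,1\}^E$, this agrees with a multilinear polynomial of degree at most $r$ that vanishes at $\mathbf 1_F$ whenever $|F|\le r$. Such a polynomial is zero, since otherwise it would be nonzero at the indicator of a smallest monomial occurring in it. However, $P(\mathbf 1)=(-b_v)^M\ne0$.

If $k\ge2r+2$, take $r+1$ disjoint spanning trees. If $k=2r+1$, take $2r+1$ trees using each edge at most twice. In both cases every attack misses a tree.

In the last case, take $r+1$ trees using each edge at most twice. Every attack meets one of them in at most one edge. For each of these trees $T$ and each $e\in T$, choose $r$ edges $a\ne e$ joining the two components of $T-e$, and add the trees $T-e+a$. An attack containing $e$ misses one of these $r$ edges. The total is at most $(r+1)(1+r(n-1))\le r(r+1)n$. ∎

**Theorem 7.** *Let Assumptions 1 and 2 hold, let $1\le k\le2r$, and put $q=\lceil k/2\rceil$ and $t=\lfloor r/q\rfloor$.*

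i) *Every $k$-edge-connected graph has $\omega_r\le c_rn^t$ and $M_r\le c_rn^t\log n$. The logarithm can be dropped if $k$ is even or $k>r$.*

ii) *For every $n\ge4r$, some $k$-connected graph on $n$ vertices has $M_r\ge(3r+3)^{-r}(n/4r)^t$.*

For odd $k$ we need a lemma, which is proved in the appendix.

**Lemma 4.** *Let $G$ be $k$-edge-connected, with $k$ odd. There is a random edge set that always meets every cut of size $k$, and is disjoint from each attack with probability at least $2^{-3r}$.*

*Proof of Theorem 7.* i) If $k>r$, then $t=1$, and the claim follows from Theorem 6 and $\omega_r\le\tau_r$. Assume that $k\le r$.

We associate a list of at most $c_rn^t$ spanning trees with each spanning tree $T$. Take $D\subseteq T$ with $|D|\le t$. Between any two components of $T-D$, mark $r+1$ edges of $G$, or all edges if there are fewer. List every completion of $T-D$ to a spanning tree by marked edges. If an attack $F$ satisfies $F\cap T=D$, then any two components adjacent in $G-F$ are joined by a marked edge outside $F$. Thus some listed tree avoids $F$.

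For even $k$, take $q$ disjoint spanning trees. Every attack meets one of them in at most $t$ edges, so their lists give $\omega_r\le\tau_r\le c_rn^t$.

For odd $k$, double the edges of the random set in Lemma 4. The result is $2q$-edge-connected, so $G$ has $q$ spanning trees that share only doubled edges. An attack containing no doubled edge meets one of these trees in at most $t$ edges. A uniform member of the union of their lists therefore avoids each attack with probability at least $1/(c_rn^t)$. Lemma 2 completes the proof of i).

ii) Let $L=\lfloor(n-2q)/(2qt)\rfloor\ge1$. Take $tL$ cliques on $2q$ vertices each, and a central clique on the remaining vertices, of which there are at least $2q$. In every clique, fix disjoint left and right sets of $q$ vertices. Form $t$ rings, each consisting of the central clique and $L$ cliques of its own. Join the right set of each clique to the left set of the next by a matching of $q$ edges, called a *bundle*.

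Removing fewer than $2q$ vertices empties no clique and destroys at most one whole bundle per ring. Hence the graph is $2q$-connected. Choosing one bundle in each ring gives an attack, since $qt\le r$. Two different choices conflict, because their union contains two bundles of one ring. Thus $\omega_r\ge(L+1)^t\ge(n/4r)^t$, and Theorem 3 applies. ∎

## VI. Avoiding Attacks with a Random Spanning Tree

We prove Theorem 4 in three steps. We first find a random basis in which any given edge usually has few nonzero coordinates. From it we obtain a random edge set with a recursive structure of bounded depth. Inside such a set, we match coverings exactly with conflicting families.

### A. Bases with Short Expansions

**Proposition 2.** *For every $\varepsilon\in(0,1)$ there is an integer $K\ge1$ such that every connected graph has a random basis $B$ with $\mathbb P(|C_B(e)|>K)\le\varepsilon$ for each edge $e$.*

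We use the following inequality, together with the sampling argument from the proof of Haussler's packing theorem. The VC dimension of a subset of $\{0,1\}^X$ is the largest number of coordinates on which it realizes all patterns.

**Lemma 5** ([12])**.** *If the support of a random vector $\xi\in\{0,1\}^X$ has VC dimension at most $d$, then $\sum_{a\in X}\mathbb E\operatorname{Var}(\xi_a\mid\xi_{X\setminus\{a\}})\le d$.*

*Proof of Proposition 2.* By the minimax theorem, it suffices to find, for every distribution $\nu$ on $E$, a basis $B$ with
$$
H(B,K):=\nu\{e:|C_B(e)|>K\}\le\varepsilon,
$$
where $K$ depends only on $\varepsilon$. Put $\eta=\varepsilon/12$. We show that for every basis $B$ and integer $K\ge1$, there is a basis $B'$ with
$$
H(B',K')\le\tfrac23H(B,K)+2\eta,\qquad K'=\lceil7K/\eta^2\rceil. \tag{3}
$$
Starting from $K=1$, after $j$ applications we have $H\le(2/3)^j+6\eta$. This is at most $\varepsilon$ for some $j$ depending only on $\varepsilon$.

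The indicators of the sets $C_B(e)$ have VC dimension at most $3$. Indeed, suppose they realize all patterns on $Y\subseteq B$. Lemma 1, applied with $A=B\setminus Y$ and one edge for each nonzero pattern, gives $2^{|Y|}-1\le3|Y|$.

Let $X$ contain each element of $B$ independently with probability $\delta=\eta/K$. Group the edges in the support of $\nu$ by their *trace* $C_B(e)\cap X$. In each group, draw a *leader* from $\nu$ conditioned on that group. The leaders with nonempty trace are nonzero and distinct modulo $\langle B\setminus X\rangle$. Split them by Lemma 1, let $R'$ be one of the three parts chosen uniformly, and extend $(B\setminus X)\cup R'$ to a basis $B'$.

Now draw $e$ from $\nu$, independently of these choices, and let $e'$ be its leader. Let $\xi\in\{0,1\}^B$ be the indicator of $C_B(e)$. For a fixed set $Y\subseteq B$, put $v(a,Y)=\mathbb E\operatorname{Var}(\xi_a\mid\xi_Y)$. Given $X$ and the trace, the edges $e$ and $e'$ are independent and identically distributed. Also, the event $a\in X$ is independent of $X\setminus\{a\}$. Hence, by Lemma 5,
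$$
\begin{aligned}
\mathbb E|C_B(e)\triangle C_B(e')|
&=2\,\mathbb E\sum_{a\in B\setminus X}v(a,X)\\
&=\frac{2(1-\delta)}{\delta}\,\mathbb E\sum_{a\in X}v(a,X\setminus\{a\})\le\frac6\delta.
\end{aligned}\tag{4}
$$
We split the event $|C_{B'}(e)|>K'$ into three cases.

1. The trace of $e$ is empty. Then $C_{B'}(e)=C_B(e)$, so this case contributes at most $(1-\delta)^{K'}\le1/(\delta K')$.
2. The trace is nonempty and $e'\in R'$. Then $C_{B'}(e)=\{e'\}\cup(C_B(e)\triangle C_B(e'))$. By (4) and Markov's inequality, this contributes at most $6/(\delta K')$.
3. The trace is nonempty and $e'\notin R'$. This has probability at most $\frac23(H(B,K)+K\delta)$.

Since $K\delta=\eta$ and $7/(\delta K')\le\eta$, inequality (3) holds on average, and hence for some $B'$. ∎

### B. Edge Sets of Bounded Depth

The next notion is a variant of the matroid depth of Kardoš, Král', Liebenau and Mach [15].

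**Definition 2.** Let $W$ be a subspace of $Z$. An edge set $S$ has *depth at most $0$ over $W$* if $\langle S\rangle\subseteq W$. For $h\ge1$, it has *depth at most $h$ over $W$* if it has a partition into sets $S_i$ with the following properties:

- **(D1)** If $x_i\in\langle S_i\rangle$ and $\sum_ix_i\in W$, then every $x_i$ lies in $W$.
- **(D2)** Each $S_i$ has depth at most $h-1$ over some subspace $W_i\supseteq W$ with $\dim W_i\le\dim W+1$.

**Proposition 3.** *For every $r$ there are $h$ and $\sigma>0$ such that every connected graph has a random edge set $S$ with the following properties. It always has depth at most $h$ over $\{0\}$, and it contains each set of at most $r$ edges with probability at least $\sigma$.*

We use low tree-depth colorings. The graph with no vertices has tree-depth $0$. A graph has tree-depth at most $h\ge1$ if each component has a vertex whose removal from that component leaves tree-depth at most $h-1$. Given an order of the vertices, $a'$ is *$j$-reachable* from $a$ if $a'$ precedes $a$ and they are joined by a path of length at most $j$ whose inner vertices follow $a$.

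**Lemma 6** ([13], [14])**.** *For every function $g$ and positive integer $h$, there is $N$ with the following property. Suppose a graph has a vertex order in which, for every $j$, at most $g(j)$ vertices are $j$-reachable from any vertex. Then its vertices can be colored with $N$ colors so that any set of at most $h$ colors induces a subgraph of tree-depth at most $h$.*

*Proof of Proposition 3.* Take $K$ and $B$ from Proposition 2, with $\varepsilon=1/(2r)$. Call $e$ *light* if $|C_B(e)|\le K$. Let $\Gamma$ be the graph on $B$ in which two elements are adjacent if both lie in $C_B(e)$ for some light $e$.

We first check that Lemma 6 applies to $\Gamma$. In the tree $E\setminus B$, contract the edges that are not light, and root the resulting tree. The tree path of $a\in B$ becomes a path $P_a$, whose vertex nearest the root we call its *top*. Every tree edge lies on at most $K$ of these paths. Two elements are adjacent in $\Gamma$ exactly when their paths share an edge. Order $B$ by nondecreasing distance from the root to the top.

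Fix $a$, and let $x$ be the top of $P_a$. A *branch* consists of an edge from $x$ to a child, called its *stem*, together with all edges below that child. Call two branches *linked* if some path has edges in both. Such a path contains both stems, so each branch is linked to at most $K$ others.

Suppose that $a=a_0,a_1,\dots,a_s=a'$, with $s\le j$, shows that $a'$ is $j$-reachable from $a$. We claim that for $i<s$, the path $P_{a_i}$ lies in branches within $i$ links of the at most two branches used by $P_a$. This is clear for $i=0$. For $i\ge1$, the path shares an edge with $P_{a_{i-1}}$, and its top is no closer to the root than $x$. It therefore stays in the branch of that edge and at most one linked branch, which proves the claim.

The last path $P_{a'}$ has an edge in one of these branches, and its top is no farther from the root than $x$. So it contains the stem of that branch. There are at most $2(K+1)^{j-1}$ such branches, and hence at most $g(j)=2(K+1)^j$ choices of $a'$.

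Apply Lemma 6 with $h=rK$, and draw $h$ colors independently and uniformly. Let $B_0$ be the set of elements with these colors, and let $S$ be the set of light edges $e$ with $C_B(e)\subseteq B_0$. If $|F|\le r$, then all edges of $F$ are light with probability at least $1/2$. In that event their expansions use at most $h$ colors. Thus $\mathbb P(F\subseteq S)\ge N^{-h}/2$.

It remains to bound the depth. Let $A,D\subseteq B$ be disjoint, with $\Gamma[D]$ of tree-depth at most $\ell$. We show by induction on $\ell$ that any set of light edges with expansions inside $A\cup D$ has depth at most $\ell$ over $\langle A\rangle$. This is immediate if $D=\emptyset$.

Otherwise, each set $C_B(e)\cap D$ is a clique of $\Gamma$, so it lies in one component $D_i$ of $\Gamma[D]$. Partition the edges accordingly, choosing any component when the intersection is empty. Property (D1) holds because $B$ is a basis. For (D2), move the vertex that lowers the tree-depth of $D_i$ into $A$, and use induction. Taking $A=\emptyset$ and $D=B_0$ finishes the proof. ∎

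### C. Matching Coverings with Conflicts

**Definition 3.** A family $\mathcal A$ of independent sets is *tight with value $c$* if it has $c$ pairwise conflicting members and can be partitioned into $c$ classes, each with independent union. The empty family is tight with value $0$. We write $\langle\mathcal A\rangle$ for the span of the union of $\mathcal A$.

**Proposition 4.** *For all $h,d,r$ there is $\pi(h,d,r)>0$ with the following property. Let $S$ have depth at most $h$ over $W$, where $\dim W\le d$. Let $U$ be a subspace of $W$, let $1\le j\le r$, and put*
$$
\mathcal I=\{F\subseteq S:\ F\text{ is independent},\ |F|=j,\ \langle F\rangle\cap W=U\}.
$$
*Then there is a random family $\mathcal A\subseteq\mathcal I$ that is always tight, always satisfies $\langle\mathcal A\rangle\cap W\subseteq U$, and contains each member of $\mathcal I$ with probability at least $\pi(h,d,r)$.*

*Proof.* We use induction on $h$, and may assume that $\mathcal I\ne\emptyset$.

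If $h=0$, then $\dim U=j$. Draw a uniform ordered basis $v_1,\dots,v_j$ of $U$. Let $\mathcal A$ consist of all sets $\{e_1,\dots,e_j\}\subseteq S$ with $z_{e_l}=v_l$ for every $l$. The union of two different members contains two edges with the same vector, so they conflict. Thus $\mathcal A$ is tight, with singleton classes, and $\langle\mathcal A\rangle\subseteq U$. Each member of $\mathcal I$ is included with probability at least $2^{-dr}$.

Let $h\ge1$, and take $S_i,W_i$ from Definition 2. A *pattern* is a sequence $(j_l,U_l)_{l=1}^s$ with $j_l\ge1$, $\sum_lj_l=j$ and $U=U_1\oplus\dots\oplus U_s$, where zero summands are allowed. The number of patterns is bounded in terms of $d$ and $r$. Draw a uniform pattern. Then, independently for each part $S_i$:

1. draw a uniform label $l\in\{1,\dots,s\}$;
2. draw a uniform subspace $U_i'\subseteq W_i$ with $U_i'\cap W=U_l$;
3. draw the tight family $\mathcal A_i$ given by induction for $(S_i,W_i,U_i',j_l)$.

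If $S_i$ has label $l$, then every $F\in\mathcal A_i$ satisfies $\langle F\rangle\cap W=U_l$, and $\langle\mathcal A_i\rangle\cap W\subseteq U_l$. Let $\mathcal B_l$ be the union of the families $\mathcal A_i$ with label $l$. By (D1),
$$
\langle\mathcal B_l\rangle\cap W\subseteq U_l. \tag{5}
$$

*Each $\mathcal B_l$ is tight.* If $U_l\ne\{0\}$, members of different families $\mathcal A_i$ are disjoint and their spans share a nonzero vector. They conflict, so $\mathcal B_l$ is tight with the sum of the values. If $U_l=\{0\}$, then (D1) shows that the spaces $\langle\mathcal A_i\rangle$ with label $l$ form a direct sum. Number the classes of each $\mathcal A_i$, and merge classes with the same number. The merged unions are independent, so $\mathcal B_l$ is tight with the maximum of the values.

*Their product is tight.* Define
$$
\mathcal A=\{F_1\cup\dots\cup F_s:\ F_l\in\mathcal B_l\}.
$$
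If $x_l\in\langle\mathcal B_l\rangle$ and $\sum_lx_l\in W$, then (D1) and (5) give $x_l\in U_l$ for every $l$. It follows that $\langle\mathcal A\rangle\cap W\subseteq U$, that the spaces $\langle\mathcal B_l\rangle$ form a direct sum, and that $\mathcal A\subseteq\mathcal I$. Choosing one class from each $\mathcal B_l$ gives a class of $\mathcal A$ with independent union. The product of the pairwise conflicting subfamilies is pairwise conflicting, because two different tuples conflict in some coordinate. Thus $\mathcal A$ is tight with the product of the values.

*The probability is bounded below.* Given $F\in\mathcal I$, let $F_l=F\cap S_{i_l}$, for $l=1,\dots,s$, be its nonempty intersections with the parts. By (D1), the spaces $\langle F_l\rangle\cap W$ sum to $U$. The sum is direct because $F$ is independent. Hence $(|F_l|,\langle F_l\rangle\cap W)_l$ is a pattern.

We have $F\in\mathcal A$ if this pattern is drawn and, for each $l$, the part $S_{i_l}$ receives the label $l$, the subspace $\langle F_l\rangle\cap W_{i_l}$, and a family containing $F_l$. The pattern, labels and subspaces are at most $2r+1$ choices, each from a set of size bounded in terms of $d$ and $r$. Given these choices, the families contain the sets $F_l$ with probability at least $\pi(h-1,d+1,r)^r$. ∎

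*Proof of Theorem 4.* Draw $S$ from Proposition 3 and a uniform $j\in\{1,\dots,r\}$. Draw $\mathcal A$ from Proposition 4, with $W=U=\{0\}$. Each nonempty attack lies in $\mathcal A$ with probability at least $\pi_r=\sigma\pi(h,0,r)/r$.

The members of $\mathcal A$ are attacks, so its value is at most $\omega_r$. Choose one of its classes uniformly, and return a spanning tree avoiding the union of that class. If $\mathcal A$ is empty, return any spanning tree. Each attack is avoided with probability at least $\pi_r/\omega_r$. ∎

## VII. Case Study: Velocity Coordination in a Ring of Platoons

Consider vehicles with dynamics $\dot x_i=-x_i-x_i|x_i|+d_i+u_i$ and output $y_i=x_i$, which should reach a common velocity $v>0$. Only the first is powered, with $d_1=n(v+v^2)$ and $d_i=0$ otherwise. These agents satisfy Assumption 1. Since $b=(v+v^2)(n-1,-1,\dots,-1)$, Assumption 2 also holds. As in the case study of [1], we take $r=2$ and a $4$-connected graph.

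Arrange $n=4L$ vehicles in a ring of $L$ cliques of size four, joined by bundles of two links as in Theorem 7. We claim that $M_2=L$ for all $L\ge60$.

Suppose that one flow $f$ serves two bundles $F\ne F'$. Then $\mathcal E(\mathbf 1_F\circ f)=\mathcal E(\mathbf 1_{F'}\circ f)$. The four links have distinct ends, so $f$ vanishes on the cut $F\cup F'$, and $\mathcal Ef=b$. This contradicts Proposition 1, so $M_2\ge L$.

Conversely, for each bundle independently, build a random tree that omits it. Use one uniform link from every other bundle and a uniform spanning tree in every clique. Of the $16$ spanning trees of $K_4$, eight avoid a given edge and at least three avoid a given pair. So each of the $L$ trees avoids a given pair of links, other than a bundle, with probability at least $3/16$. There are fewer than $32L^2$ pairs, and $32L^2(13/16)^L<1$ for $L\ge60$. This proves the claim.

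For $256$ vehicles, the optimal table has $64$ entries and the message has $6$ bits. The table of [1] has $131{,}329$ entries and needs $18$ bits.

For comparison, place the vehicles on an $s\times s$ toroidal grid with $s\ge3$, which is also $4$-regular. A nonempty cut meets each row and column in an even number of edges. If it misses all rows, it meets all columns, and vice versa. A cut of at most four edges therefore meets exactly one row and one column, and isolates their common vertex. Hence each attack conflicts with at most one other, and $\omega_2=2$. By Theorem 5, the grid needs at most $\log\log n+O(1)$ bits, while the ring needs $\log n-O(1)$.

## VIII. Conclusion

For a fixed number of non-disconnecting faults, and under Assumptions 1 and 2, the conflict number of the graph determines the shortest broadcast up to $\log\log n+O_r(1)$ bits. Naming a spanning tree achieves this accuracy, and only constant biases need to change. We also found the leading coefficient of the worst-case length for every connectivity.

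The constant in the upper bound of Theorem 5 grows very quickly with $r$, and we have not addressed the running time of Algorithm 1. We do not know whether the factor $\log n$ in that theorem is needed on $(r+1)$-edge-connected graphs. For those graphs, the last construction in Theorem 6 gives $\tau_r\le2rm$. This is within a factor $2r$ of the conjecture in [5], but does not settle it.

## Appendix

*Proof of Lemma 4.* Fix a vertex $v_0$. Call $X\subseteq V\setminus\{v_0\}$ a *shore* if $|\partial X|=k$. It is well known that for odd $k$, any two shores $X,Y$ are nested or disjoint. Otherwise, the submodular inequalities for cuts would force $|\partial(X\cap Y)|=|\partial(X\setminus Y)|=k$. The sum of these two numbers has the parity of $|\partial X|$, so $k$ would be even.

We assign an edge $\rho(X)\in\partial X$ to each shore. If $X$ is maximal, choose any such edge. Otherwise, let $X^+$ be the smallest shore strictly containing $X$. The cuts $\partial X$ and $\partial X^+$ are distinct and have equal size, so we can choose $\rho(X)\in\partial X\setminus\partial X^+$. If $\rho(X)=vw$ with $v\in X$, then $X$ is the largest shore containing $v$ but not $w$. Hence each edge is assigned to at most two shores.

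Let $A$ contain each edge independently with probability $1/2$, and put
$$
D=(E\setminus A)\cup\{\rho(X):\ X\text{ is a shore and }\partial X\subseteq A\}.
$$
This set meets every cut of size $k$.

Let $F$ be an attack. At most $2r$ shores $X$ have $\rho(X)\in F$. For each of them, choose an edge of $\partial X\setminus F$, which exists because $G-F$ is connected. With probability at least $2^{-3r}$, the set $A$ contains $F$ and none of the chosen edges. In that event $D\cap F=\emptyset$. ∎
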